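# Limits of an Early-Phase Local-Area Model with Bounded Errors and Common Covariates: Sharp Exponents and an Arithmetic Criterion for Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Early in an outbreak, many counties have each reported only a few days of cases. Shi, Morris, Rubin and Huang analyze such data with a renewal model whose log reproduction number follows an autoregression with an error of unspecified distribution. We determine the cost of leaving that distribution unspecified. Our setting has $n\to\infty$ independent counties, a fixed number $N\ge2$ of days, conditionally Poisson counts, known starting values, covariates shared by all counties, and bounded i.i.d. errors. The lower bounds hold at interior parameter values where the error has a density bounded below on some interval.

For almost every value of the positive autoregressive coefficients, the best possible length of a uniformly valid confidence interval is

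$$n^{-1/2}\exp\{(\log n)^{1/(2N-1)+o(1)}\}$$

for each covariate effect and each autoregressive coefficient. For the intercept, the exponent $1/(2N-1)$ becomes $N/(2N-1)$. We also characterize when length $n^{-1/2}$ is possible. For a first-order autoregression with a common lockdown, it is possible for the lockdown effect exactly when the autoregressive coefficient is an algebraic number of degree less than $N$. A single procedure attains all the upper bounds.

## 1. Introduction

In the first weeks of an outbreak, hundreds of counties may report cases, but each has a short history. Decisions about lockdowns rest on these data, at a time when little is known about the random variation in transmission. It is therefore useful to know how much can be learned by pooling counties when the distribution of that variation is unknown.

Time-since-infection models write the expected number of new cases as a reproduction number times a weighted sum of recent cases (Cori et al., 2013). They combine naturally with regression (Quick, Dey and Lin, 2021). For the early phase, Shi et al. (2022) let the log reproduction number depend on covariates, on its own past, and on an error with no assumed distribution. They prove asymptotic normality of a quasi-score estimator from a long series when the error is absent. With the error present, they bound the change between successive updates of their algorithm and leave consistency open. We ask how far regular inference can be extended to their model with error, by any method, in the regime of many counties and few days that motivates it.

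Existing theory does not answer this question. For counts driven by a stationary latent process, regression slopes can be estimated at the usual rate (Zeger, 1988; Davis, Dunsmuir and Wang, 2000). So can the autoregressive coefficient when that process is Gaussian (Pedeli and Varin, 2020). In contrast, an unknown Poisson mixing density can be recovered only at logarithmic rates under fixed exposure (Hengartner, 1997; Fathallah, 2026), although smoothed versions of it admit nearly parametric rates (Lim and Han, 2024). The early-phase lower bounds of Baek et al. (2020) concern the population size in parametric epidemic and diffusion models.

Two other lines of work are closer in spirit. In short panels, root-$n$ estimation depends on moment restrictions that are free of the nuisance distribution, and these may exist only in exceptional cases (Chamberlain, 2010; Bonhomme, 2012). In boxcar deconvolution, rates depend on the Diophantine properties of a known width (Johnstone and Raimondo, 2004).

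In this study, we show that the counts reveal the moment generating function of the error directly only at integer combinations of the impulse responses of the autoregression. When two such combinations coincide, they give a restriction free of the error law. When none coincide, a change in the error law can imitate a change in the coefficients, and we determine how well. Under the conditions below, this gives matching upper and lower rate exponents for every regression parameter at almost every value of the autoregressive coefficients, and a necessary and sufficient condition for root-$n$ inference. To our knowledge, both results are new.

The proofs use several established devices. We reduce rates to a modulus of continuity as in Donoho and Liu (1991) and Low (1997), and bound it by complex analysis as in Polyanskiy and Wu (2019). The interpolation argument follows Ingham (1936). The square-root substitution and the series of derivatives of a bump function are familiar from control of the heat equation (Fattorini and Russell, 1971; Laroche, Martin and Rouchon, 2000). Lemma C.2 is an analogue of an inequality of Coppersmith and Rivlin (1992).

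## 2. Method

This section specifies the model, an estimator and a confidence set.

### 2.1. The early-phase model

Counties $i=1,\dots,n$ are independent and are observed on days $t=1,\dots,N$. Given all the errors and the earlier counts,

$$I_{it}\sim\operatorname{Poisson}(R_{it}\Lambda_{it}),\qquad \Lambda_{it}=\sum_{s=1}^t\omega_sI_{i,t-s},\tag{2.1}$$

$$\log R_{it}=\mu+Z_t^T\beta+\sum_{l=1}^q\theta_l\log R_{i,t-l}+\epsilon_{it}.\tag{2.2}$$

Equation (2.2) is the log-transmission equation (2.3) of Shi et al. (2022), with common covariates and with the intercept written as $\mu$. The errors are i.i.d. with mean zero. Let $F$ be the law of $\mu+\epsilon_{it}$, so that $\mu$ is the mean of $F$. Put $\gamma=(\beta,\theta)$ and $\xi=(\gamma,F)$.

**Condition 1.**

1. $N\ge2$ is fixed and $1\le q\le N-1$. The weights $\omega_s\ge0$ are known and sum to one, and $\omega_1>0$.
2. The initial count $I_{i0}=I_0\ge1$ is fixed and known, and $R_{it}=1$ for $t\le0$.
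3. The covariates are nonrandom, $Z_1=0$, and $Z_2,\dots,Z_N$ span $\mathbb R^p$. The case $p=0$ is allowed.
4. $\gamma$ lies in a compact box $\Gamma$ with nonempty interior, on which all $\theta_l>0$ and $\sum_l\theta_l<1$.
5. $F$ is supported in $[-b,b]$ and has variance at least $\sigma^2$, for fixed $0<\sigma<b$.

We write $\Xi$ for the resulting set of values of $\xi$, and $P_\xi$ for the law of one county's counts. The set $\Xi$ is compact when $F$ carries the weak topology.

### 2.2. Estimation

We drop the county index where possible. Define $\psi,\lambda\in\mathbb R^N$ by $\psi_1=1$, $\lambda_1=0$ and, for $t\ge2$,

$$\psi_t=\sum_{l=1}^q\theta_l\psi_{t-l},\qquad \lambda_t=(Z_t-Z_{t-1})^T\beta+\sum_{l=1}^q\theta_l\lambda_{t-l},\tag{2.3}$$

where terms with nonpositive index are zero. The impulse responses $\psi_t$ lie in $[\theta_1^{t-1},1]$. Solving (2.2) gives

$$\log R_t=\sum_{j=1}^t\{\lambda_{t-j+1}+\psi_{t-j+1}(\mu+\epsilon_j)\}.$$

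For $k\in\mathbb N_0^N$, let $|k|=\sum_tk_t$ and $Sk=(k_2,\dots,k_N,0)$. Let $\Phi(s)=\int e^{su}F(du)$. By independence of the errors,

$$m(k):=E\prod_tR_t^{k_t}=\prod_{j=0}^{N-1}\varphi(S^jk),\qquad \varphi(k):=e^{\lambda\cdot k}\Phi(\psi\cdot k)=\frac{m(k)}{m(Sk)}.\tag{2.4}$$

We call the numbers $s_k=\psi\cdot k$ the *nodes*.

Let $\mathcal K$ consist of $0$ and those $k$ whose positive entries form an initial segment. This set is closed under $S$. For $k\in\mathcal K$, put

$$U_k=\prod_{t:\,k_t>0}\frac{I_t(I_t-1)\cdots(I_t-k_t+1)}{\Lambda_t^{k_t}},$$

with $0/0=0$. Let $\hat m(k)$ be the average of $U_k$ over counties. It is unbiased for $m(k)$ by Lemma A.1.

Let $\bar R\ge1$ bound every $R_t$ throughout $\Xi$. Put $C_0=\bar R(\bar R+1/\omega_1)$ and $w_k^2=2^{|k|+N}(C_0|k|)^{|k|}$, with $0^0=1$. The estimator $\hat\xi$ is any minimizer over $\Xi$ of

$$\Delta_n(\xi)=\sup_{k\in\mathcal K}|\hat m(k)-m_\xi(k)|/w_k .$$

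A minimizer exists by lower semicontinuity.

### 2.3. Uncertainty quantification

For fixed $\alpha\in(0,1/2)$, we use the confidence set

$$\mathcal C_n=\{\xi\in\Xi:\Delta_n(\xi)\le(n\alpha)^{-1/2}\}\cup\{\hat\xi\}.$$

Let $\vartheta(\xi)$ be a scalar parameter. We call $r_n$ an **upper rate** for $\vartheta$ at $\xi$ if, when $\xi$ is true,

$$\sup_{\tilde\xi\in\mathcal C_n}|\vartheta(\tilde\xi)-\vartheta(\xi)|=O_P(r_n).$$

This bounds both the estimation error and the length of the confidence interval.

We call $r_n$ a **lower rate** for $\vartheta$ at $\xi$ if, for large $n$, there are $\xi_n\in\Xi$ with

$$|\vartheta(\xi_n)-\vartheta(\xi)|\ge r_n,\qquad \|P_{\xi_n}^{\otimes n}-P_\xi^{\otimes n}\|_{\rm TV}\to0 .$$

A lower rate constrains every method. An interval with coverage $1-\alpha$ throughout $\Xi$ must contain both values, and so have length at least $r_n$, with probability at least $1-2\alpha-o(1)$ under $\xi$. Every estimator errs by at least $r_n/2$ with probability at least $1/2-o(1)$ under one of $\xi$ and $\xi_n$.

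## 3. Properties of the Estimator and Limits on Any Method

This section states the results. The proofs are in the Supplementary Material.

### 3.1. Asymptotic properties

**Theorem 3.1 (Coverage and consistency).** *Under Condition 1, $\mathcal C_n$ contains the true $\xi$ with probability at least $1-\alpha$, for every $n$ and every $\xi\in\Xi$. The estimator $\hat\xi$ is consistent as $n\to\infty$.*

The lower bounds need room to perturb the parameter.

**Condition 2.** The point $\gamma$ is interior to $\Gamma$, the variance of $F$ exceeds $\sigma^2$, and $F$ dominates a positive multiple of Lebesgue measure on some nonempty open interval $\mathcal I$.

The next condition keeps the nodes apart. Here and below, $\|\cdot\|$ is the maximum norm.

**Condition 3.** For every $\kappa>0$ there is $c>0$ such that $|\psi\cdot r|\ge c\|r\|^{-(N-1)-\kappa}$ for all nonzero $r\in\mathbb Z^N$.

Condition 3 holds for Lebesgue-almost every $\theta$. Indeed, Kleinbock and Margulis (1998, Theorem A) prove this inequality for the vector $(1,f_1(x),\dots,f_{N-1}(x))$ at almost every $x$, whenever its entries are linearly independent real analytic functions on a connected open set. Our entries are linearly independent because $\psi_t$ has degree exactly $t-1$ in $\theta_1$. The case $q=1$ is Sprindžuk's solution of Mahler's conjecture.

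For $a>0$, write

$$r_n(a)=n^{-1/2}\exp\{(\log n)^a\}.$$

**Theorem 3.2 (Sharp exponents).** *Assume Conditions 1–3.*

*(i) For every coordinate of $(\beta,\theta)$, $r_n(a)$ is an upper rate if $a>1/(2N-1)$ and a lower rate if $a<1/(2N-1)$. The lower bound holds even if the other coordinates are known.*

*(ii) For $\mu$, $r_n(a)$ is an upper rate if $a>N/(2N-1)$ and a lower rate if $a<N/(2N-1)$. The lower bound holds even if $(\beta,\theta)$ is known.*

The exponents depend only on the number of days. Informally, the nodes near $D$ have spacing about $D^{-(N-1/2)}$ in the variable $\sqrt s$. Making $\Phi$ oscillate at frequency $\Omega$ in that variable requires a perturbation of $F$ about $\exp(\Omega^2)$ times larger than the oscillation. A change in $\gamma$ of size near $n^{-1/2}$ can therefore be hidden at all nodes up to $D$, where $D^{2N-1}\approx\log n$. Only higher moments can detect it, and their noise grows roughly like $e^D$.

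### 3.2. When the parametric rate is possible

Define the lattice of integer relations

$$\mathcal L=\{r\in\mathbb Z^N:\psi\cdot r=0\},\qquad d=N-\operatorname{rank}\mathcal L.$$

For a direction $\dot\gamma$, let $\dot\psi$ and $\dot\lambda$ be the directional derivatives of $\psi$ and $\lambda$ at $\gamma$. Put

$$\mathcal V=\{\dot\gamma:\ \dot\psi\cdot r=\dot\lambda\cdot r=0\text{ for all }r\in\mathcal L\}.$$

**Theorem 3.3 (Arithmetic criterion).** *Assume Conditions 1 and 2.*

*(i) If $\mathcal V=\{0\}$, then $n^{-1/2}$ is an upper rate for every coordinate of $\gamma$.*

*(ii) If some $\dot\gamma\in\mathcal V$ has $\dot\gamma_j\ne0$, then $\gamma_j$ has a lower rate $r_n$ with $\sqrt n\,r_n\to\infty$. The alternatives move $\gamma$ only in the direction $\dot\gamma$.*

*(iii) For $\mu$, $r_n(a)$ is a lower rate for every $a<d/(2d-1)$, even if $\gamma$ is known.*

Thus uniformly valid confidence sets for $\gamma$ can have diameter $O_P(n^{-1/2})$ at $\xi$ if and only if $\mathcal V=\{0\}$. Under these conditions, this is never possible for the intercept.

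## 4. Application to a Common Lockdown

Suppose that $q=1$ and that all counties enter a lockdown on day $t_0\in\{2,\dots,N\}$, so $Z_t=\mathbb 1(t\ge t_0)$.

**Corollary 4.1.** *Assume Conditions 1 and 2. If $\theta$ is algebraic of degree at most $N-1$, then $n^{-1/2}$ is an upper rate for both $\theta$ and the lockdown effect $\beta$. Otherwise each has a lower rate of larger order than $n^{-1/2}$, even if the other is known.*

For example, take $t_0=2$. First moments give $ER_2/ER_1=e^\beta\Phi(\theta)$, which confounds the lockdown effect with the error law. At $\theta=1/2$ the nodes $1+2\theta$ and $2$ coincide, and the error law cancels:

$$e^{2\beta}=\frac{E(R_1R_2^2)}{\{E(R_1^2)\}^2}.$$

So two days suffice for root-$n$ inference at $\theta=1/2$. Three days are necessary and sufficient at $\theta=1/\sqrt2$, and no fixed number suffices at $\theta=1/e$. The set $\mathcal C_n$ attains the faster rate without knowing $\theta$, while keeping its coverage at every other parameter value.

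## 5. Discussion

In the setting studied here, the model of Shi et al. (2022) can be fitted consistently without stationarity or a parametric error law. For almost every $\theta$, however, no estimating equation or bootstrap gives uniformly valid intervals of the usual length. Theorem 3.2 identifies the exponent of the unavoidable loss.

Variation of covariates across counties changes part of this picture. If the first-day covariates are i.i.d., bounded, independent of the errors and have nonsingular covariance, then Poisson regression on day one estimates $\beta$ at rate $n^{-1/2}$ (Gourieroux, Monfort and Trognon, 1984). This supports the strategy of Shi et al. of comparing counties with different climates. The lower bound for $\mu$ persists for arbitrary bounded county-specific covariates, because its proof uses only that $\lambda$ is bounded. The lower bounds for $\theta$ persist at $\beta=0$, where the covariates drop out.

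The results have limits. The rates are pointwise in $\theta$, and the constants depend on $N$ and $I_0$. We do not determine the sharp exponents on the whole null set where Condition 3 fails. The estimator shows what is attainable, but we give no fast algorithm for it. Finally, we do not address consistency from one long series, which is the form in which Shi et al. pose their open question.

# Supplementary Material

Condition 1 is assumed throughout. A tilde marks quantities belonging to a second parameter $\tilde\xi\in\Xi$, and we put $\psi^*=\tilde\psi-\psi$ and $\lambda^*=\tilde\lambda-\lambda$. Nodes always refer to the true $\psi$. The vectors $e_j$ are the standard basis of $\mathbb R^N$.

Positive constants $c,C$ may change from line to line. They may depend on the quantities in Condition 1, on $\xi$, and on fixed exponents and directions. They never depend on $n$, $k$, $D$ or $\tilde\xi$.

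## A. Reduction to the nodes

We use the following elementary facts.

- We have $c|k|\le s_k\le|k|$. Both $m(k)$ and $\varphi(k)$ lie in $[e^{-C|k|},e^{C|k|}]$, uniformly over $\Xi$.
- The recursions (2.3) can be solved successively for $\theta_1,\dots,\theta_q$ and then for $\beta$. Thus $\gamma$ is a polynomial function of $(\psi,\lambda)$, and

$$\|\tilde\gamma-\gamma\|\le C(\|\psi^*\|+\|\lambda^*\|).\tag{A.1}$$

- Put $\zeta=(\log\tilde\Phi)'$. Then $\zeta(s)$ and $\zeta'(s)$ are the mean and variance of the law $e^{su}\tilde F(du)/\tilde\Phi(s)$. For $s\ge0$, this law has density at least $e^{-2bs}$ relative to $\tilde F$, so

$$|\zeta(s)|\le b,\qquad \zeta'(s)\ge\sigma^2e^{-2bs}.\tag{A.2}$$

Define $\Delta(\xi,\tilde\xi)=\sup_{k\in\mathcal K}|\tilde m(k)-m(k)|/w_k$. The ratio in (2.4) gives

$$|\tilde\varphi(k)-\varphi(k)|\le\Delta(\xi,\tilde\xi)\,e^{Cs_k\log(s_k+2)},\qquad k\in\mathcal K.\tag{A.3}$$

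**Lemma A.1.** *For $k\in\mathcal K$, $EU_k=m(k)$ and $EU_k^2\le(C_0|k|)^{|k|}$.*

*Proof.* For a Poisson variable with mean $x$, the falling factorial of order $j$ has mean $x^j$ and second moment

$$\sum_{l=0}^j\binom jl^2l!\,x^{2j-l}\le x^j(x+j)^j.$$

Condition on the errors, and let $t$ be the last index with $k_t>0$. If the product of the earlier factors in $U_k$ is nonzero, then $I_{t-1}\ge1$, so $\Lambda_t\ge\omega_1$. On that event the last factor has conditional mean $R_t^{k_t}$ and conditional second moment at most $(C_0k_t)^{k_t}$. Integrate out the factors in reverse order. ∎

*Proof of Theorem 3.1.* Bounding the supremum by a sum gives

$$nE\Delta_n(\xi)^2\le\sum_k2^{-|k|-N}\le1 .$$

Markov's inequality gives the coverage. The triangle inequality gives

$$\sup_{\tilde\xi\in\mathcal C_n}\Delta(\xi,\tilde\xi)\le2\Delta_n(\xi)+(n\alpha)^{-1/2}=O_P(n^{-1/2}).\tag{A.4}$$

Suppose $\Delta(\xi,\tilde\xi)=0$, so that $\varphi=\tilde\varphi$ on $\mathcal K$. Taking $k=je_1$ shows that the bounded variable $e^u$ has the same moments under $F$ and $\tilde F$. Hence $F=\tilde F$. For every $k\in\mathcal K$ and every integer $j\ge0$, we then have

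$$\log\Phi(j+\tilde\psi\cdot k)-\log\Phi(j+\psi\cdot k)=-\lambda^*\cdot k .$$

Strict convexity of $\log\Phi$ forces $\psi^*\cdot k=0$, and then $\lambda^*\cdot k=0$. Since $\mathcal K$ spans $\mathbb R^N$, (A.1) gives $\tilde\xi=\xi$. By compactness and lower semicontinuity,

$$\Delta(\xi,\tilde\xi)\to0\quad\Longrightarrow\quad\tilde\xi\to\xi.\tag{A.5}$$

Consistency follows from (A.4). ∎

The next lemma shows that the counts carry little information beyond $\varphi$. Let $\chi(\tilde\xi,\xi)^2=\sum_y\{P_{\tilde\xi}(y)-P_\xi(y)\}^2/P_\xi(y)$.

**Lemma A.2.** *For every $A>0$ there is $C_A$ such that*

$$\chi(\tilde\xi,\xi)\le C_A\sup_{k\in\mathbb N_0^N}e^{-A|k|}|\tilde\varphi(k)-\varphi(k)|.$$

*Proof.* For a count sequence $y$, put $\pi(y)=\prod_t\Lambda_t^{y_t}/y_t!$. Its probability given $(R_1,\dots,R_N)=z$ is

$$p(y\mid z)=\pi(y)\prod_tz_t^{y_t}e^{-z_t\Lambda_t}.$$

Since $\Lambda_t\le I_0+y_1+\dots+y_{t-1}$ and $\log R_t$ is bounded, $P_\xi(y)\ge\pi(y)C^{-1-|y|}$.

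For every $B>0$, the sum $\sum_y\pi(y)B^{|y|}$ is finite. Indeed, summing over $y_N$ produces $e^{B\Lambda_N}$. Up to a constant, this leaves at most the same sum for $N-1$ days with $Be^B$ in place of $B$.

Expand the entire function $p(y\mid z)=\sum_kp_k(y)z^k$. For any $\varrho>0$, Cauchy's estimate gives

$$|p_k(y)|\le\varrho^{-|k|}\pi(y)C_\varrho^{1+|y|}.$$

Let $\varepsilon$ be the supremum in the statement. The product in (2.4) gives $|\tilde m(k)-m(k)|\le N\varepsilon e^{(A+C)|k|}$. With $\varrho=2e^{A+C}$, we obtain

$$|P_{\tilde\xi}(y)-P_\xi(y)|\le N2^N\varepsilon\,\pi(y)C_\varrho^{1+|y|}.$$

Square, divide by $P_\xi(y)$, and sum over the common support $\{\pi>0\}$. ∎

The chi-square divergence for $n$ counties is $(1+\chi^2)^n-1$. To prove a lower rate, it therefore suffices to find alternatives at the required distance with $\sqrt n\,\chi\to0$.

## B. Proofs of the lower bounds

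In this section we assume Condition 2. If $h$ is supported in $\mathcal I$, has integral zero and satisfies $\delta\|h\|_\infty\le c$, then $F+\delta h\,du$ satisfies Condition 1.

### B.1. Two constructions

Fix $\kappa>0$, and define $\varsigma\in(1,2)$ by $2-\varsigma=1/(1+\kappa)$. Choose a smooth probability density $\phi$ with compact support in $\mathcal I$ and

$$\|\phi^{(j)}\|_\infty\le C^{j+1}j^{\varsigma j}.$$

An infinite convolution of uniform densities with widths proportional to $j^{-\varsigma}$ has this property (Hörmander, 1983, Theorem 1.3.5). Put $L(s)=\int e^{su}\phi(u)\,du$. For $s\ge0$ we have $e^{-bs}\le L(s)\le e^{bs}$.

**Lemma B.1.** *Let $\Pi$ be entire and real on $\mathbb R$, with $|\Pi(s)|\le Be^{\Omega\sqrt{|s|}}$ on $\mathbb C$ for some $\Omega\ge1$. There is a real function $h$ supported in $\mathcal I$ such that*

$$\int e^{su}h(u)\,du=\Pi(s)L(s),\qquad \|h\|_\infty\le B\exp(C\Omega^{2+2\kappa}).$$

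*Proof.* Write $\Pi(s)=\sum_jc_js^j$. Cauchy's estimate on $|s|=(j/\Omega)^2$ gives $|c_j|\le Be^j(\Omega/j)^{2j}$ for $j\ge1$, and $|c_0|\le B$. Put

$$h=\sum_j(-1)^jc_j\phi^{(j)}.$$

With $x=C\Omega^2$, the $j$th term is at most

$$CB\,\frac{x^j}{(j!)^{1/(1+\kappa)}}=CB\,2^{-j}\Big\{\frac{(2x)^{(1+\kappa)j}}{j!}\Big\}^{1/(1+\kappa)}\le CB\,2^{-j}\exp\{(2x)^{1+\kappa}\}.$$

This proves uniform convergence and the bound. Integration by parts gives the transform. ∎

Let $\operatorname{sinc}z=(\sin z)/z$. It satisfies $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$.

**Lemma B.2.** *Let $0<g\le1\le D$. Take a subset of $[0,D]$ that contains $0$ and has gaps at least $g$. Any values in $[-1,1]$ prescribed on this set are taken by an entire function $\Pi$, real on $\mathbb R$, with*

$$|\Pi(s)|\le5\exp\{12\sqrt D\,g^{-1}|\operatorname{Im}\sqrt s|\}.$$

*Proof.* Put $\tau=6\sqrt D/g$. Let $x_j$ run over the square roots, of both signs, of the given points. They are at least $3/\tau$ apart. The matrix with entries $\operatorname{sinc}^2(\tau(x_j-x_l))$ has unit diagonal, and its off-diagonal row sums are at most $2\sum_{i\ge1}(3i)^{-2}<1/2$.

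Hence there are unique coefficients $c_l$, with $|c_l|\le2$, such that

$$f(z)=\sum_lc_l\operatorname{sinc}^2(\tau(z-x_l))$$

takes at $x_j$ the value prescribed at $x_j^2$. By uniqueness, $f$ is even. Treating separately the nearest point on each side of $\operatorname{Re}z$ gives $|f(z)|\le2(2+\tfrac12)e^{2\tau|\operatorname{Im}z|}$. Take $\Pi(s)=f(\sqrt s)$. ∎

### B.2. The coefficients

For $D\ge1$, let $g_D$ be the smaller of $1$ and the least gap between distinct nodes in $[0,D]$.

**Proposition B.3.** *Fix $\dot\gamma\in\mathcal V$, and put $H_D=\exp\{C(D/g_D^2)^{1+\kappa}\}$ with $C$ large enough. For $0<\delta\le c/H_D$, there is $\tilde\xi\in\Xi$ with $\tilde\gamma=\gamma+\delta\dot\gamma$ and*

$$\chi(\tilde\xi,\xi)\le C(\delta e^{-D}+\delta^2H_D).$$

*Proof.* The derivative of $\varphi(k)$ in the direction $\dot\gamma$ is $e^{\lambda\cdot k}$ times

$$\Phi'(s_k)\,\dot\psi\cdot k+\Phi(s_k)\,\dot\lambda\cdot k .$$

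If $s_k=s_{k'}$, then $k-k'\in\mathcal L$. Since $\dot\gamma\in\mathcal V$, the displayed quantity depends only on the node. Call it $W(s_k)$. We have $W(0)=0$ and $|W(s_k)|\le e^{Cs_k}$.

By Lemma B.2, after rescaling, there is $\Pi$ equal to $-W/L$ at every node in $[0,D]$, with $|\Pi|\le e^{CD}$ on $[0,\infty)$. Lemma B.1 with $\Omega=12\sqrt D/g_D$ gives $h$ with transform $\Pi L$ and $\|h\|_\infty\le H_D$. Also $\int h=\Pi(0)=0$.

Take $\tilde F=F+\delta h\,du$. Taylor expansion in $\gamma$ gives, uniformly in $k$,

$$\tilde\varphi(k)-\varphi(k)=\delta e^{\lambda\cdot k}\{W(s_k)+\Pi(s_k)L(s_k)\}+O(\delta^2H_De^{C|k|}).$$

The first term vanishes when $s_k\le D$. When $s_k>D$, we have $|k|>D$, so it is at most $\delta e^{C|k|}\le\delta e^{-D}e^{(C+1)|k|}$. Apply Lemma A.2 with a value of $A$ that does not depend on $D$. ∎

*Proof of Theorem 3.3(ii).* Let $D\to\infty$ so slowly that $e^DH_D\le n^{1/4}$, and take $\delta=n^{-1/2}e^{D/2}$. Then $\sqrt n\,\delta\to\infty$ and $\sqrt n\,\chi\to0$. ∎

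*Proof of the lower bound in Theorem 3.2(i).* Condition 3 gives $\mathcal L=\{0\}$, so every coordinate direction belongs to $\mathcal V$. It also gives $g_D\ge cD^{-(N-1)-\kappa}$. Therefore

$$\log H_D\le CD^{(2N-1+2\kappa)(1+\kappa)}.$$

Given $a<1/(2N-1)$, take $D=2(\log n)^a$ and $\delta=r_n(a)$. If $\kappa$ is small enough, then $H_D=n^{o(1)}$. Hence

$$\sqrt n\,\chi\le C(e^{-D/2}+n^{-1/2+o(1)})\to0.\qquad∎$$

### B.3. The intercept

*Proof of Theorem 3.3(iii) and of the lower bound in Theorem 3.2(ii).* The group generated by $\psi_1,\dots,\psi_N$ is free of rank $d$, and the coordinates of $s_k$ in a fixed basis are $O(|k|)$. So the number $M(t)$ of distinct nodes in $(0,t]$ is at most $Ct^d$, for every $t>0$.

Let $D\ge1$, and let $\nu$ run over the distinct nodes in $(0,D]$. Then

$$\sum_\nu\log(D/\nu)=\int_0^DM(t)\,\frac{dt}t\le CD^d.$$

Put $Q(s)=s\prod_\nu(1-s/\nu)$ and $\ell=M(D)+1+\lceil D^d\rceil$, so that $D^d\le\ell\le CD^d$. There is a constant $C_1\ge1$ such that, for complex $s$ with $|s|\ge D$,

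$$|Q(s)|\le|s|\prod_\nu\frac{2|s|}\nu\le(C_1|s|/D)^\ell.$$

Set $\tau^2=eC_1/D$ and

$$\Pi(s)=Q(s)\operatorname{sinc}^{2\ell}(\tau\sqrt s).$$

This entire function vanishes at every node in $[0,D]$, and $\Pi'(0)=1$. For $|s|\ge D$ it satisfies

$$|\Pi(s)|\le e^{-\ell}\exp(2\ell\tau|\operatorname{Im}\sqrt s|).$$

By the maximum principle, $|\Pi|\le e^{C\ell}$ on $|s|\le D$. Lemma B.1 therefore applies with $B=e^{C\ell}$ and $\Omega=2\ell\tau\le CD^{d-1/2}$. It gives $h$ with

$$\int h=0,\qquad\int uh(u)\,du=1,\qquad\log\|h\|_\infty\le CD^{(2d-1)(1+\kappa)}.$$

Keep $\gamma$ fixed and take $\tilde F=F+\delta h\,du$. Then $\tilde\mu=\mu+\delta$, and $|\tilde\varphi(k)-\varphi(k)|\le\delta e^{-\ell}e^{C|k|}$ for every $k$.

Given $a<d/(2d-1)$, choose $D^d=2(\log n)^a$ and $\delta=r_n(a)$. If $\kappa$ is small enough, then $\delta\|h\|_\infty\to0$, so $\tilde\xi\in\Xi$ for large $n$. Lemma A.2 gives $\sqrt n\,\chi\le Ce^{-\ell/2}\to0$. Finally, $d=N$ under Condition 3. ∎

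## C. Proofs of the upper bounds

### C.1. Density of the nodes and an analytic inequality

Let $\bar k=(1,\dots,1)/\sum_t\psi_t$. Then $\psi\cdot\bar k=1$, and each entry of $\bar k$ is at least $1/N$.

**Lemma C.1.** *Assume Condition 3 and fix $\kappa\in(0,1)$. For all large real $s$, each $j\in\{2,\dots,N\}$ and either sign, there is $k\in\mathcal K$ such that*

$$|s_k-s|\le s^{-(N-1)+\kappa},\qquad\Big\|k-s_k\bar k\mp\frac s{4N}(e_j-\psi_je_1)\Big\|\le\frac s{8N^2}.$$

*Proof.* Fix a small $\kappa_1>0$ and put $X=s^{1-N\kappa_1}$. The symmetric convex body

$$\mathcal B=\{x:|x_2|,\dots,|x_N|\le X,\ |\psi\cdot x|\le X^{-(N-1)}\}$$

has volume $2^N$, and its points have norm at most $NX$. Let $\tau_1\le\dots\le\tau_N$ be its successive minima with respect to $\mathbb Z^N$.

Minkowski's second theorem (Cassels, 1959, Chapter VIII) gives $\tau_1\cdots\tau_N\le2^N/\operatorname{vol}\mathcal B=1$. Condition 3, applied to a nonzero integer point of $\tau_1\mathcal B$, gives $\tau_1\ge cX^{-\kappa_1}$. Hence $\tau_N\le CX^{(N-1)\kappa_1}$.

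Express $y=s\bar k\pm\frac s{4N}(e_j-\psi_je_1)$ in terms of $N$ linearly independent integer points of $\tau_N\mathcal B$, and round the coefficients. This gives $k\in\mathbb Z^N$ with $k-y\in N\tau_N\mathcal B$. Since $\psi\cdot y=s$,

$$\|k-y\|\le CX^{1+(N-1)\kappa_1}=o(s),\qquad|\psi\cdot k-s|\le CX^{-(N-1)(1-\kappa_1)}.$$

Every entry of $y$ is at least $3s/(4N)$, so $k$ has positive entries. Both inequalities follow when $\kappa_1$ is small enough and $s$ is large. ∎

**Lemma C.2.** *Let $K,T,\rho>0$ and $\Omega=\sqrt{KT}$, with $\Omega\rho\ge1$ and $10\rho\le\sqrt{T/K}$. Let $f$ be even and entire, with $|f(x+iy)|\le e^{Ky^2}$. Suppose every $x\ge\rho$ is within $1/(200\Omega)$ of a real point where $|f|\le e^{-T}$. Then:*

*(i) $|f(z)|\le e^{-T+150\Omega\rho}$ for $|z|\le10\rho$;*

*(ii) if $f$ has $M$ distinct zeros in $[\rho,2\rho]$, then $|f|\le2^{-M}e^{-T+150\Omega\rho}$ on $[\rho,2\rho]$.*

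*Proof.* Put $A=\max(e^{-T},\sup_{\mathbb R}|f|)$ and $Y=\sqrt{T/K}$. On $|y|=Y$ we have $|f|\le e^T\le Ae^{2T}$. The three-lines theorem gives

$$|f(x+iy)|\le Ae^{2\Omega|y|},\qquad|y|\le Y.\tag{C.1}$$

Cauchy's estimate on circles of radius $1/\Omega$ gives $|f'|\le e^2\Omega A$ on $\mathbb R$. Therefore

$$|f(x)|\le e^{-T}+A/2,\qquad|x|\ge\rho.\tag{C.2}$$

Let $P$ be the Lagrange polynomial of $f$ at distinct points $x_1,\dots,x_J\in[\rho,2\rho]$. For real $|x|\le2\rho$, Hermite's remainder formula and (C.1) give

$$|f(x)-P(x)|=\Big|\frac1{2\pi i}\oint_{|z|=10\rho}\frac{f(z)}{z-x}\prod_{j=1}^J\frac{x-x_j}{z-x_j}\,dz\Big|\le2^{1-J}Ae^{20\Omega\rho}.\tag{C.3}$$

Take $J=\lceil32\Omega\rho\rceil\le33\Omega\rho$, which makes the right side at most $A/2$. By hypothesis, we can choose $x_j$ within $\rho/(4J)$ of $\rho+(j-\frac12)\rho/J$, with $|f(x_j)|\le e^{-T}$. Then $|x_j-x_l|\ge|j-l|\rho/(2J)$. For $|x|\le2\rho$, it follows that

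$$|P(x)|\le e^{-T}\sum_{j=1}^J\frac{(8J)^{J-1}}{(j-1)!\,(J-j)!}\le(16e)^Je^{-T}.$$

Together with (C.2), this gives $A\le(16e)^Je^{-T}+A/2$. Hence $A\le e^{-T+126\Omega\rho}$.

Part (i) now follows from (C.1). Part (ii) follows from (C.3) applied at the $M$ zeros, for which $P=0$. ∎

### C.2. The upper bounds in Theorem 3.2

**Proposition C.3.** *Assume Condition 3, and fix $a_0\in(1/(2N-1),1)$. For all sufficiently small $\varepsilon>0$, with $T_0=\log(1/\varepsilon)$, the inequality $\Delta(\xi,\tilde\xi)\le\varepsilon$ implies*

$$\|\tilde\gamma-\gamma\|\le\varepsilon\exp(CT_0^{a_0}\log T_0),\qquad|\tilde\mu-\mu|\le\varepsilon\exp(CT_0^{(1+a_0)/2}\log T_0).$$

*Proof.* Put

$$\eta=\max(\varepsilon,\|\psi^*\|+\|\lambda^*\|),\qquad T=\log(1/\eta)\le T_0.$$

By (A.5), $T\to\infty$ as $\varepsilon\to0$, uniformly over the $\tilde\xi$ under consideration. All limits below are taken in this sense.

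*Step 1: an entire function that is small at the nodes.* Define

$$V(s)=\tilde\Phi(s)\lambda^*+\tilde\Phi'(s)\psi^*,\qquad G(s)=\Phi(s)-\tilde\Phi(s)-s\,\bar k\cdot V(s).$$

Taylor expansion gives

$$e^{-\lambda\cdot k}\tilde\varphi(k)=e^{\lambda^*\cdot k}\tilde\Phi(s_k+\psi^*\cdot k)=\tilde\Phi(s_k)+k\cdot V(s_k)+O(\eta^2e^{Cs_k}).$$

By (A.3), for $k\in\mathcal K$,

$$|G(s_k)-(k-s_k\bar k)\cdot V(s_k)|\le(\varepsilon+\eta^2)e^{Cs_k\log(s_k+2)}.\tag{C.4}$$

In particular, $|G(s_k)|\le\eta e^{Cs_k\log(s_k+2)}$. On $\mathbb C$ we also have $|G(s)|\le C_1e^{(b+1)|s|}$ for some $C_1\ge1$.

Let $K=C_2\log T$ with $C_2$ large, and put

$$f(z)=C_1^{-1}G(z^2)e^{-Kz^2/2}.$$

Then $f$ is even and $|f(x+iy)|\le e^{Ky^2}$. Moreover, $|f(\sqrt{s_k})|\le\eta=e^{-T}$ for all $k\in\mathcal K$. For $s_k\le T$ this follows from the bound at the nodes, and for $s_k>T$ it follows from the bound on $\mathbb C$.

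Choose $\kappa\in(0,1)$ with $a_0(N-\frac12-\kappa)>\frac12$. Set

$$D=T^{a_0},\qquad\rho=\sqrt D,\qquad\Omega=\sqrt{KT},\qquad h=D^{-(N-1/2)+\kappa}.$$

These choices give

$$\Omega h\to0,\qquad\Omega\rho\to\infty,\qquad\frac{KD}{\Omega\rho}=\frac\rho{\sqrt{T/K}}\to0.\tag{C.5}$$

By Lemma C.1, every $x\ge\rho$ is within $h$ of some $\sqrt{s_k}$ with $k\in\mathcal K$. So Lemma C.2 applies to $f$.

*Step 2: a large parameter difference forces many zeros.* Suppose that

$$\eta>\varepsilon\exp(C_*D\log D),\tag{C.6}$$

where $C_*$ is a large constant chosen below. Then $\eta=\|\psi^*\|+\|\lambda^*\|$.

For real $s$, write $V(s)=\tilde\Phi(s)v(s)$, where $v(s)=\lambda^*+\zeta(s)\psi^*$. Note that $v_1\equiv0$. If $s,s'\in[D,2D]$ and $|s-s'|\ge1$, then (A.2) gives

$$\|v(s)\|+\|v(s')\|\ge\sigma^2e^{-4bD}\|\psi^*\|,\qquad\|\lambda^*\|\le\|v(s)\|+b\|\psi^*\|.$$

So $\|v\|\ge\eta e^{-C_3D}$ on $[D,2D]$, except possibly on an interval of length one.

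Each function $v_i\pm v_l$ is affine in the strictly increasing function $\zeta$. It either vanishes identically or has at most one zero. Hence the ordering of $|v_1|,\dots,|v_N|$ changes at most $N^2$ times. There are therefore an interval $\mathcal J\subset[D,2D]$ of length at least $cD$ and an index $j\ge2$ such that

$$|v_j(s)|=\|v(s)\|\ge\eta e^{-C_3D},\qquad s\in\mathcal J.$$

By continuity, $v_j$ has constant sign on $\mathcal J$.

Place points $s$ in $\mathcal J$ with spacing $3\rho h$, at distance more than $\rho h$ from its ends. Apply Lemma C.1 at these points with the index $j$ and alternating signs. Each resulting node is within $\rho h$ of its point, so the nodes lie in $\mathcal J$ and keep their order. Since $v_1=0$, they satisfy

$$\pm\frac{(k-s_k\bar k)\cdot v(s_k)}{v_j(s_k)}\ge\frac s{4N}-N\frac s{8N^2}=\frac s{8N}.$$

As $\tilde\Phi(s_k)\ge e^{-2bD}$, the numbers $(k-s_k\bar k)\cdot V(s_k)$ alternate in sign and have absolute value at least $2\eta e^{-C_4D}$. The constants $C_3$ and $C_4$ do not depend on $C_*$.

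If $C_*$ is large enough, the right side of (C.4) is at most $\eta e^{-C_4D}$ at these nodes. Here we use (C.6) for the term $\varepsilon$, and $D\log D=o(T)$ for the term $\eta^2$. Thus $G$ alternates in sign there, with $|G(s_k)|\ge\eta e^{-C_4D}$.

It follows that $f$ has $M\ge cD/(\rho h)=c\rho/h$ distinct zeros in $[\rho,2\rho]$. At any of the chosen nodes, Lemma C.2(ii) gives

$$C_1^{-1}\eta e^{-C_4D-KD}\le|f(\sqrt{s_k})|\le\eta\,2^{-M}e^{150\Omega\rho}.$$

By (C.5), $M/(\Omega\rho)\to\infty$ and $KD=o(\Omega\rho)$. This is a contradiction. Therefore

$$\eta\le\varepsilon\exp(C_*D\log D),\tag{C.7}$$

and (A.1) gives the first claim.

*Step 3: the intercept.* Lemma C.2(i) bounds $|G|$ on the unit disc by $C_1\eta e^{K/2+150\Omega\rho}$. Cauchy's estimate gives the same bound for

$$G'(0)=\mu-\tilde\mu-\bar k\cdot V(0).$$

Since $\|V(0)\|\le C\eta$, we obtain $|\tilde\mu-\mu|\le\eta e^{C\Omega\rho}$. Now $\Omega\rho=(C_2T^{1+a_0}\log T)^{1/2}$, so (C.7) gives the second claim. ∎

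*Proof of the upper bounds in Theorem 3.2.* By (A.4), with arbitrarily high probability we may apply Proposition C.3 to every $\tilde\xi\in\mathcal C_n$, taking $\varepsilon$ to be a large constant times $n^{-1/2}$. Choose $a_0$ close enough to $1/(2N-1)$, and note that

$$\frac12\Big(1+\frac1{2N-1}\Big)=\frac N{2N-1}.\qquad∎$$

### C.3. Proof of Theorem 3.3(i)

Put $\varepsilon=\Delta(\xi,\tilde\xi)$. Fix $r\in\mathcal L$, and fix $k$ such that $k$ and $k+r$ have positive entries. Let $M=\max(|k|,|k+r|)$. Since $\psi\cdot r=0$, the mean value theorem gives

$$\log\frac{\varphi(k+r)}{\varphi(k)}=\lambda\cdot r,\qquad\log\frac{\tilde\varphi(k+r)}{\tilde\varphi(k)}=\tilde\lambda\cdot r+\zeta(x)\,\psi^*\cdot r$$

for some $x\in[0,M]$. By (A.3),

$$|\lambda^*\cdot r+\zeta(x)\,\psi^*\cdot r|\le C\varepsilon.$$

Replacing $k$ by $k+(M+1)e_1$ gives the same inequality at some $x'\in[M+1,2M+1]$. By (A.2), $\zeta(x')-\zeta(x)\ge c$. Hence

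$$|\psi^*\cdot r|+|\lambda^*\cdot r|\le C\varepsilon.$$

Let $r$ run over a basis of $\mathcal L$. The assumption $\mathcal V=\{0\}$ says that the polynomial map $\tilde\gamma\mapsto(\tilde\psi\cdot r,\tilde\lambda\cdot r)_r$ has injective derivative at $\gamma$. By (A.5), $\|\tilde\gamma-\gamma\|\le C\varepsilon$ whenever $\varepsilon$ is small enough. Now apply (A.4). ∎

## D. Proof of Corollary 4.1

Here $\psi_t=\theta^{t-1}$ and $\lambda_t=\beta\theta^{t-t_0}\mathbb 1(t\ge t_0)$. The lattice $\mathcal L$ consists of the coefficient vectors of integer polynomials of degree at most $N-1$ that vanish at $\theta$. If there is no such nonzero polynomial, then $\mathcal V=\mathbb R^2$, and Theorem 3.3(ii) applies to both coordinate directions.

Otherwise, let $Q$ be the minimal polynomial of $\theta$, scaled to have integer coefficients, and let $d\le N-1$ be its degree. Take $(\dot\beta,\dot\theta)\in\mathcal V$. The coefficient vector of $Q$ gives $\dot\theta\,Q'(\theta)=0$. The root $\theta$ is simple, so $\dot\theta=0$.

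Now let $r$ be the coefficient vector of $x^iQ(x)$, where $i=\max(0,t_0-d-1)$. Its last nonzero entry has index $\max(d+1,t_0)\le N$. Thus $r\in\mathcal L$, and

$$0=\dot\lambda\cdot r=\dot\beta\sum_{t\ge t_0}r_t\theta^{t-t_0}.$$

The sum is a nonzero integer polynomial in $\theta$ of degree $\max(d+1-t_0,0)<d$, so it does not vanish. Hence $\dot\beta=0$ and $\mathcal V=\{0\}$. Theorem 3.3(i) completes the proof. ∎
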